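# Instruction followers contain world models, up to a shortlist

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that general agents contain world models offer the agent alternative goals and record which one it commits to. What if the agent is only competent at following instructions, that is, single lists of sub-goals? We answer this for finite communicating environments with at least four states. At any failure rate below one, competence on instructions of depth $n$ narrows the transition function to a list of bounded length, one entry of which has error $O(1/n)$. The agent may randomise and may learn during the episode. If the failure rate is small and the possible transitions are known, one entry suffices. Neither condition can be dropped, although the second is unnecessary for almost every environment. With two states and two actions the result fails: a perfect instruction follower need only know the order of the transition probabilities.

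## 1 Introduction

An agent that can pursue many goals seems to need some knowledge of how its surroundings behave. Richens et al. (2025) made this precise. They showed that a deterministic policy with bounded regret on all composite goals of depth $n$ determines the transition probabilities to within $O(n^{-1/2})$.

Instruction following is one motivation for their goal language, but their proof asks for much more. An instruction is one list of sub-goals. The proof uses disjunctions of exponentially many lists, arranged so that the agent's first action is a binding bet on the dynamics. Cifuentes (2026) reduced the number of lists to two, which keeps the bet intact.

There are two reasons to doubt that one list is enough. First, a single list cannot hold the agent to an early choice. If every transition has probability at least $\kappa$, no action that keeps success possible costs more than a factor $\kappa$, however deep the instruction is (Lemma 6). Second, later choices may reflect what the agent has just observed, and so need not reveal any prior knowledge.

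Can an agent therefore follow instructions without knowing its environment? We show that

> *a competent instruction follower encodes a shortlist of world models, one of which is accurate, and the length of this list does not grow with the accuracy.*

We also give conditions under which the list has one entry, and counterexamples showing why conditions are needed. Section 3 states the results, Sections 4 and 5 discuss their consequences and earlier work, and the appendices contain the proofs.

## 2 Setup

### 2.1 Environment

Fix finite sets $S$ of states and $A$ of actions, with $|A|\ge2$. A *pair* is an element $g=(s,a)$ of $S\times A$, and we say that $g$ is *at* $s$. We write $A_s=\{s\}\times A$.

An environment is a transition function $P(v\mid g)$. Its *support* is the set of $(g,v)$ with $P(v\mid g)>0$. The distance $\|P-P'\|$ is the largest difference between corresponding entries.

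**Assumption 1.** The environment is communicating: each state can be reached from each other state with positive probability.

Let $\mathcal E_\kappa$ be the set of such environments whose non-zero entries are all at least $\kappa$. Every communicating environment lies in some $\mathcal E_\kappa$ with $\kappa>0$.

An *exit* of a pair $g$ at $s$ is a state $v\ne s$ with $P(v\mid g)>0$. A pair is *direct* if it has exactly one exit and *forking* if it has at least two. It is *random* if it has at least two possible next states, counting $s$.

### 2.2 Instructions

**Definition 1 (instruction).** An instruction of depth $n$ is a list $\psi=\langle\mathcal O_1G_1,\dots,\mathcal O_nG_n\rangle$, where $G_i\subseteq S\times A$ and $\mathcal O_i\in\{\top,\bigcirc,\Diamond\}$. Given a trajectory $\tau=(s_0,a_0,s_1,a_1,\dots)$, put $t_0=0$ and

$$
t_i=\begin{cases}t_{i-1}&\text{if }\mathcal O_i=\top\text{ (Now)},\\ t_{i-1}+1&\text{if }\mathcal O_i=\bigcirc\text{ (Next)},\\ \min\{t\ge t_{i-1}:(s_t,a_t)\in G_i\}&\text{if }\mathcal O_i=\Diamond\text{ (Eventually)}.\end{cases}
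$$

Then $\tau\models\psi$ if every $t_i$ is finite and $(s_{t_i},a_{t_i})\in G_i$.

These are the sequential goals given by the recursive formula of Richens et al. (2025), and the goals of width one in Cifuentes (2026). As in those definitions, consecutive sub-goals can be met at the same time step.

### 2.3 Agents

An agent $\pi$ maps a history and an instruction to a distribution over actions.

**Definition 2 (instruction follower).** An agent $\pi$ is a $(\delta,n)$-follower in $P$ if

$$
\Pr\nolimits_P(\tau\models\psi\mid\pi,s_0)\ \ge\ (1-\delta)\max_{\pi'}\Pr\nolimits_P(\tau\models\psi\mid\pi',s_0)
$$

for every initial state $s_0$ and every instruction $\psi$ of depth at most $n$. We call $\delta$ the failure rate.

### 2.4 World models

For given $\delta,n,\kappa$, let

$$
\mathcal M(\pi)=\{P\in\mathcal E_\kappa:\ \pi\text{ is a }(\delta,n)\text{-follower in }P\}.
$$

This set is a function of the policy, and it contains the true environment whenever the agent is competent. If it has diameter at most $\epsilon$, then any of its elements is a world model with error at most $\epsilon$. If it contains two distant environments, no procedure can use the policy to decide between them.

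## 3 Results

Our first result recovers a single world model without any disjunction of goals.

**Theorem 1.** *Let $|S|\ge4$. There are constants $\delta_0>0$ and $C$, depending only on $|S|,|A|,\kappa$, with the following property. If $\delta\le\delta_0$ and $P,P'\in\mathcal M(\pi)$, then*

$$
\|P-P'\|\le C/n,
$$

*provided that either (a) $P$ and $P'$ have the same support, or (b) every pair is forking in both.* Proof in Appendix A.

Case (b) needs no knowledge of the support. It includes all environments with positive entries, and so almost every environment. It also includes sparse environments in which each action has at least three possible outcomes.

Our second result allows every failure rate and assumes nothing about the support.

**Theorem 2.** *Let $|S|\ge4$ and $\delta<1$. There are positive constants $C_\delta,r_\delta,L_\delta$, depending only on $|S|,|A|,\kappa,\delta$, such that the following hold for every $\pi$ and $n$.*

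1. *A subset of $\mathcal M(\pi)$ whose pairwise distances all lie in $[C_\delta/n,\ r_\delta]$ has at most $1/(1-\delta)$ elements.*
2. *The policy determines a list of at most $L_\delta$ environments such that every $P\in\mathcal M(\pi)$ is within $C_\delta/n$ of one of them.*

Proof in Appendix A.

In particular, when $\delta<1/2$, the policy refines any rough model with error $r_\delta/2$ into one with error $C_\delta/n$.

Both proofs use an instruction that we call a *race*. It has two lanes, each imposing its own repeated risk of failure, and the current state–action pair records which lane the agent is in. Lane changes cannot be forbidden, so we interleave the risks in an order that makes them unprofitable. Two environments at distance $\epsilon$ favour opposite lanes in a suitable race of length $O(1/\epsilon)$. Telling them apart from observations takes about $1/\epsilon^2$ steps, so the agent cannot learn the better lane in time.

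**Sharpness.** The number $1/(1-\delta)$ cannot be lowered. Given any $L\le1/(1-\delta)$ environments, an agent can pick one uniformly at random and act optimally for it. This mixture is realised by a history-dependent policy (Kuhn, 1953), which is a $(\delta,n)$-follower in all $L$ environments. The order $1/n$ is also optimal for every fixed $\delta>0$ (Appendix C).

None of the three hypotheses of Theorem 1(a) can simply be deleted. Call $P'$ a *reweighting* of $P$ if $P'(v\mid s,a)=\lambda(s,v)P(v\mid s,a)$ for some positive function $\lambda$ with $\lambda(s,s)=1$.

**Theorem 3.**

*(a) Size. Let $S=\{0,1\}$ and $|A|=2$, and list the four pairs as $g_1,\dots,g_4$. One deterministic agent is optimal for every instruction in every environment with*

$$
0<P(1\mid g_1)<P(1\mid g_2)<P(1\mid g_3)<P(1\mid g_4)<1 .
$$

*(b) Support. For every $|S|\ge4$ and $p\in(0,1)$, there are two communicating environments with $|S|-1$ actions, at distance $p$, in which one deterministic agent is optimal for every instruction.*

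*(c) Failure rate. Let $P_1,\dots,P_L$ be reweightings of one another with all entries at least $\kappa$. One deterministic agent is a $(\delta,n)$-follower in all of them, for every $n$, with $1-\delta=\kappa^{4\lceil\log_2L\rceil}$. If $|S|\ge|A|+2$, every environment whose entries all exceed $\kappa$ has infinitely many such reweightings.*

Proof in Appendix B.

## 4 Discussion

**What disjunction adds.** A deterministic agent that is competent on composite goals of all depths determines its environment exactly, at any $\delta<1$ (Richens et al., 2025). Theorem 3 shows that this fails for instructions, and part (c) shows that the failure is not confined to degenerate environments. Theorem 2 shows that, from four states on, the remaining ambiguity in $\mathcal E_\kappa$ is finite. Disjunction helps to choose among finitely many candidates, but it is not needed for their precision.

**Learning during the episode.** Definition 2 permits any learning rule. Theorem 2 therefore implies that in-context learning cannot replace a prior model. For fixed $\delta<1$, an agent that is competent at all depths is so in only finitely many environments of $\mathcal E_\kappa$.

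**Limitations.** These are identifiability results, and we give no efficient extraction algorithm. The constants depend on $\kappa$, and our $\delta_0$ may be very small. The constructions use sub-goals that are sets of pairs, together with the same-step convention of Definition 1. We leave open environments with three states, and those with two states and more than two actions.

## 5 Related work

**Extraction from narrow goals.** The closest result is Theorem 4 of Cifuentes (2026). It obtains error $O(\log n/n)$ from disjunctions of two instructions, for deterministic agents with $\delta<1/2$. Its comparison of two products of probabilities also appears in Algorithm 2 of Richens et al. (2025), and we borrow that idea. Theorem 1 removes the disjunction and the logarithm and allows randomisation. In exchange it needs side conditions, which Theorem 3 shows cannot be deleted.

**Other extraction theorems.** Lu et al. (2026) obtain error $O(1/n)+O(\delta)$ on certified transitions. Nayebi (2026) works with average regret. Goyal and Yadav (2026) study the partially observed environments compatible with an agent's first actions. These arguments also offer the agent alternative goals. For randomised agents, Cifuentes (2026) obtains error $O(n^{-1/2})$ when $\delta<1/2$, and notes that two-way choices can be uninformative beyond that point. Theorem 2 applies to these agents at every $\delta<1$. Letcher et al. (2026) recover dynamics from $Q$-values, to which we have no access.

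**Techniques.** The order of rounds in a race is the cutting sequence of a line, familiar from the theory of Sturmian words (Lothaire, 2002). The bound on learning is a change-of-measure argument of the kind used for bandits (Lai and Robbins, 1985). Selecting among hypotheses through pairwise tests is a classical idea (Birgé, 1983), as is returning a list when unique recovery fails (Elias, 1957).

## 6 Conclusion

An agent need not be able to choose between goals for its policy to encode accurate dynamics. Following long instructions already forces this, up to finitely many alternatives. It remains to find the largest failure rate at which the model is unique, and to recover the shortlist with few queries.

## A Proofs of Theorems 1 and 2

### A.1 Notation and overview

The symbols $c,C,C_1$ denote positive constants that depend only on $|S|,|A|,\kappa$ and may change between lines. We assume $|S|\ge4$. In Sections A.2–A.6 all environments share one fixed communicating support.

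A *run* of an instruction is a possible finite sequence of pairs that satisfies it and stops at time $t_n$. When instructions are concatenated, the last pair of one run is the first pair of the next. We write $t\leadsto t'$ if there is a path of direct pairs, possibly empty, from the state $t$ to the state $t'$.

We first move the two lanes around the state space (A.2) and attach risks to them (A.3). We then build races (A.4), bound what the agent can learn during one (A.5), and combine races in a tournament (A.6).

### A.2 Transfers

For disjoint sets of pairs $W$ and $G$, define the *stage*

$$
[W\triangleright G]=\big\langle\Diamond((S\times A)\setminus W),\ \top G\big\rangle .
$$

Its runs consist of zero or more pairs from the *waiting set* $W$, followed by one pair from the *target set* $G$. A stage entered at a pair of $G$ is completed at once.

A *guide* to a state $s$ consists of one pair at each other state, chosen so that following these pairs reaches $s$ almost surely. Shortest paths to $s$ provide a guide, and any simple path to $s$ extends to one.

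A *routine* is a concatenation of at most $C$ Next sub-goals and stages, where each waiting set is a singleton or a subset of a guide. Let $N$ count the transitions made from random pairs before a routine is completed or failed. Under every policy,

$$
\mathbb E[(1+N)^2]\le C. \tag{1}
$$

Indeed, a singleton waiting set whose pair has no exit contributes nothing to $N$. Any other stage ends within the next $|S|$ steps with conditional probability at least $\kappa^{|S|}$, whatever the agent does.

A routine *carries* $g$ to $g^*$ if some policy started at $g$ almost surely completes it at $g^*$. It *forces* $g$ to $g^*$ if, in addition, every run from $g$ ends at $g^*$.

A *transfer from $f$ to $(e^*,f^*)$* is a routine that forces $f$ to $f^*$, carries every other pair to $e^*$, and has all its runs end in $\{e^*,f^*\}$.

**Lemma 1.** *Let $e^*,f^*$ be pairs at distinct states $s^*,t^*$.*

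*(a) There are a pair $f$ at $t^*$ and a routine with all the properties of a transfer from $f$ to $(e^*,f^*)$, except that pairs in $A_{s^*}\setminus\{e^*\}$ need not be carried. It consists of stages, each with $e^*$ in its target set and no pair at $s^*$ in its waiting set.*

*(b) If $t\leadsto t^*$, there is a transfer to $(e^*,f^*)$ from some pair at $t$.*

*Proof.* We use one operation repeatedly. Suppose a routine forces $f$ to $f^*$ and carries every pair of a set $E$ to $e^*$, where $E$ has a pair at every state. For $g\notin E\cup\{f\}$, prefixing $[\{g\}\triangleright E\cup\{f\}]$ preserves these properties and also carries $g$ to $e^*$. Call this *adding* $g$.

(a) Let $W$ be a guide to $s^*$, chosen to avoid $f^*$ if possible, and put $E=W\cup\{e^*\}$. If $f^*\notin W$, take $f=f^*$ and the single stage $[W\triangleright\{e^*,f^*\}]$.

Otherwise let $f\ne f^*$ be another pair at $t^*$, and put $W^-=W\setminus\{f^*\}$. No path that starts with $f$ and continues in $W^-$ reaches $s^*$, since then $W^-\cup\{f\}$ would be a guide avoiding $f^*$. Take the routine

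$$
[W\triangleright\{e^*,f\}],\qquad[\{f\}\triangleright E],\qquad[W^-\triangleright\{e^*,f^*\}].
$$

From $f$, the first stage is immediate and $s^*$ is unreachable in the other two. Following $W^-$ returns to $t^*$ almost surely, so $f$ is forced to $f^*$.

In both cases, following $W$ carries every pair of $E$ to $e^*$. Now add all remaining pairs other than $f$ that are not at $s^*$.

(b) For $t=t^*$, also add the remaining pairs at $s^*$. We then use induction on the length of a shortest direct path. Let $g$ be a direct pair at $t$ with exit $t_1$, and take a transfer to $(e^*,f^*)$ from a pair $f_1$ at $t_1$. Choose a pair $e_1$ at a state outside $\{t,t_1\}$. Prefix $[\{g\}\triangleright\{e_1,f_1\}]$, which forces $g$ to $f_1$ and $e_1$ to itself. Finally, prefix a transfer to $(e_1,g)$ from a pair at $t$, which exists by the base case. ∎

### A.3 Tests

A *test* $\mu$ consists of a pair $e_\mu$ at a state $s_\mu$, a non-empty set $H_\mu\subseteq S\setminus\{s_\mu\}$ of *shelters*, and a *pass probability* $\alpha_\mu(P)$. We require the following. Let $h\in H_\mu$, and let $e^*,f^*$ be pairs at distinct states $s^*,t^*$ with $h\leadsto t^*$. Then there are a pair $f$ at $h$ and a routine, called a *$\mu$-round*, such that:

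- **(R1)** All runs end in $\{e^*,f^*\}$, and $f$ is forced to $f^*$.
- **(R2)** In every $P$ with the given support, no policy started at $e_\mu$ completes the round with probability above $\alpha_\mu(P)$. Some policy completes it at $e^*$ with exactly this probability.

**Lemma 2.** *Let $e$ be a random pair at $s$ with an exit $u$, and put $p=P(s\mid e)$. There are tests with pair $e$ and the following pass probabilities.*

1. *$1-P(u\mid e)$, with shelters $S\setminus\{s,u\}$.*
2. *If $e$ is forking: $1-P(u\mid e)/(1-p)$, with the same shelters.*
3. *If no pair is forking: either $1-p$ or $2p-p^2$, the choice depending only on the support.*

*Proof.* For types 1 and 2, use $[\{e\}\triangleright G]$ followed by a transfer to $(e^*,f^*)$ from a pair $f$ at $h$.

For type 1, let $G$ be the set of pairs other than $e$ that are not at $u$. The stage can be passed exactly when the first transition avoids $u$. For type 2, let $G$ be the set of pairs at neither $s$ nor $u$. The agent must repeat $e$ until it leaves $s$, and can pass exactly when its exit is not $u$. In both cases $f\in G$, and an agent that passes can finish the stage at a pair other than $f$. This gives (R1) and (R2).

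For type 3, every pair with an exit is direct, so $\leadsto$ relates all states. Fix a simple cycle of direct pairs that contains $e$.

*The cycle visits every state.* Let $s,u,v,w$ be four consecutive states on it, and let $f$ be its pair at $v$. The only shelter is $v$. Choose a pair $e_1$ at $u$, and a transfer $\rho$ to $(e^*,f^*)$ from a pair $f_1$ at $w$. The round is

$$
\bigcirc\{e_1,f,f_1\},\qquad[\{f\}\triangleright\{e_1,f_1\}],\qquad\rho .
$$

Its first two parts force $f$ to $f_1$. From $e$ they can be completed, at $e_1$, exactly when the first transition goes to $u$. The pass probability is $1-p$.

*The cycle misses a state $h$.* The only shelter is $h$. Let $\rho$ be a transfer to $(e^*,f^*)$ from a pair $f$ at $h$. Choose $g\ne f$ at $h$ and $\bar e\ne e$ at $s$. Let $Z$ be the cycle without $e$, and let $z$ be its pair at $u$.

Lemma 1(a), applied to $(g,z)$, gives a routine that carries $\bar e$ to $g$ and forces some pair $z'$ at $u$ to $z$. It cannot reach $h$ from $z'$, since it could then be completed at $g$. Insert $f$ into all its target sets and call the result $\rho'$. The round is

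$$
[\{e\}\triangleright\{\bar e,z',f\}],\quad\rho',\quad[Z\triangleright\{e,g,f\}],\quad[\{e\}\triangleright\{\bar e,g,f\}],\quad\rho .
$$

From $f$, everything before $\rho$ is immediate. From $e$, if the first transition stays at $s$, the agent passes surely through $\bar e$ and $g$. If it goes to $u$, the agent is forced through $z'$ and $z$ back to $e$. It can then pass exactly when this second attempt stays at $s$. The pass probability is $p+(1-p)p$. ∎

From now on we use only these tests. Their *costs* $\ell_\mu(P)=-\log\alpha_\mu(P)$ lie in $[c,C]$. Two tests $\mu,\nu$ *can race* if there are shelters $h_\mu\in H_\mu$ and $h_\nu\in H_\nu$ with $h_\mu\leadsto s_\nu$ and $h_\nu\leadsto s_\mu$.

**Lemma 3.** *If $\epsilon=\|P-P'\|>0$, there are tests $\mu,\nu$ that can race and satisfy*

$$
\frac{\ell_\mu(P')}{\ell_\nu(P')}-\frac{\ell_\mu(P)}{\ell_\nu(P)}\ \ge\ c\epsilon .
$$

*Proof.* Put $\beta_\mu=\ell_\mu(P')/\ell_\mu(P)$, so that $\alpha_\mu(P')=\alpha_\mu(P)^{\beta_\mu}$. Let $\gamma$ be the largest value of $|\beta_\mu-\beta_\nu|$ over tests that can race. The displayed difference equals

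$$
\frac{\ell_\mu(P)}{\ell_\nu(P)}\cdot\frac{\beta_\mu-\beta_\nu}{\beta_\nu},
$$

so it suffices to show that $\epsilon\le C\gamma$.

*Case 1: some pair is forking.* Take two tests of the same pair at $s$, with exits $u_1,u_2$ that may be equal. We claim that some test of a forking pair can race with both.

Choose $h\notin\{s,u_1,u_2\}$. Let $t$ be a state nearest to $h$ that has a forking pair $g$, where $t=h$ is allowed. A shortest path from $h$ to $t$ uses only direct pairs, so $h\leadsto t$. Put $h'=s$ if $t\ne s$, and $h'=h$ if $t=s$. Then $h'\ne t$ and $h'\leadsto s$. Choose an exit $w\ne h'$ of $g$. A test of $g$ with exit $w$ has $h'$ as a shelter, which proves the claim.

It follows that two tests of the same pair have values of $\beta$ within $2\gamma$. For a forking pair, the failure probabilities of the type 2 tests sum to one over all exits, in both environments. So one of these tests has $\beta\le1$ and one has $\beta\ge1$. Hence every test of a forking pair has $|\beta-1|\le2\gamma$. By the claim, every test has $|\beta-1|\le3\gamma$.

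For type 1 this gives $|P(u\mid e)-P'(u\mid e)|\le C\gamma$ for all exits of all random pairs. Summing over exits bounds the remaining entries.

*Case 2: no pair is forking.* Now any two tests can race. Let $e$ be a random pair, which stays in place with probability $p$ in $P$ and $p'$ in $P'$. The ratio $R$ of its type 3 cost to its type 1 cost satisfies $|R(p)-R(p')|\le C\gamma$. The function $R$ is either

$$
\frac{\log(1-p)}{\log p}\qquad\text{or}\qquad 1-\frac{F(x)}x,\quad\text{where }x=-\log p,\ \ F(x)=\log(2-e^{-x}).
$$

The first has positive derivative in $p$. The second has non-zero derivative because $F(0)=0$ and $F''<0$. So $|R'|\ge c$ on $[\kappa,1-\kappa]$, and $|p-p'|\le C\gamma$. ∎

### A.4 Races

Let $\mu,\nu$ be tests that can race, and let $k,m\ge1$. Label $k$ $\mu$-rounds with the intervals $[\frac{i-1}k,\frac ik]$ and $m$ $\nu$-rounds with the intervals $[\frac{j-1}m,\frac jm]$. Sort all the rounds by right endpoint, breaking ties arbitrarily.

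At each boundary between rounds we designate two pairs at distinct states, one for the $\mu$-lane and one for the $\nu$-lane. We construct them backwards.

- After the last round, they are $e_\mu$ and any pair at $h_\mu$, respectively.
- To prefix a $\mu$-round, take the current $\mu$-lane pair as $e^*$ and the current $\nu$-lane pair as $f^*$. The new lane pairs are $e_\mu$ and the resulting pair $f$ at $h_\mu$.
- A $\nu$-round is prefixed symmetrically.

The $\nu$-lane pair is always at $h_\mu$ or $s_\nu$, and the $\mu$-lane pair is always at $h_\nu$ or $s_\mu$. The required rounds therefore exist.

Finally we prefix an *opening*. Let $t$ be the state of the first $\nu$-lane pair, and let $W$ be a guide to $t$. The opening is $\bigcirc(S\times A)$, then $[W\triangleright A_t]$, then a transfer from a pair at $t$ to the first two lane pairs. It carries every pair to whichever lane the agent chooses.

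The resulting instruction is a *race*. Its opening and its rounds are its *blocks*.

A run *takes* a round if it enters that round in the round's own lane. If a run takes $K_\mu$ and $K_\nu$ rounds of the two kinds, put

$$
\operatorname{cost}_P=K_\mu\ell_\mu(P)+K_\nu\ell_\nu(P),\qquad\operatorname{opt}_P=\min\{k\ell_\mu(P),\ m\ell_\nu(P)\}.
$$

By staying in the cheaper lane, a policy completes the race with probability $e^{-\operatorname{opt}_P}$ from any starting pair.

**Lemma 4.** *Let $\epsilon=\|P-P'\|>0$ and $T\ge1$. There is a race with at most $CT/\epsilon$ blocks such that:*

1. *every run has $\operatorname{cost}\ge\operatorname{opt}$ in every environment with the given support;*
2. *each run can be assigned a loser, $P$ or $P'$, in which $\operatorname{cost}\ge\operatorname{opt}+T$.*

*Proof.* By (R1), a run changes lane only in a round that it takes. The first round it takes is the first of its kind, so its interval starts at $0$.

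Suppose the run has just taken a round with right endpoint $x<1$. Both kinds have a later round, and the run next takes the first later round of its current lane. The left endpoint of that round is $0$ or the right endpoint of a round already passed, so it is at most $x$. The intervals of the rounds taken therefore cover $[0,1]$, and

$$
K_\mu/k+K_\nu/m\ge1. \tag{2}
$$

With $\xi=K_\mu/k\in[0,1]$, this gives $\operatorname{cost}\ge\xi k\ell_\mu+(1-\xi)m\ell_\nu$ in every environment, which proves 1.

Take $\mu,\nu$ from Lemma 3, and let $\theta$ be the midpoint of the two ratios there. Put $k=\lceil C_1T/\epsilon\rceil$ and $m=\lceil k\theta\rceil$. For $C_1$ large enough,

$$
m\ell_\nu(P)-k\ell_\mu(P)\ge2T,\qquad k\ell_\mu(P')-m\ell_\nu(P')\ge2T .
$$

The excess cost is then at least $2T(1-\xi)$ in $P$ and at least $2T\xi$ in $P'$. Let the loser be $P$ if $\xi<1/2$, and $P'$ otherwise. ∎

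### A.5 What the agent can learn

Fix a concatenation of races, a policy and an initial state. Costs and optima are now summed over the races.

For each $P$ we define a probability law $\tilde P$. The policy draws the initial pair, and the blocks are then generated one at a time. Let $\alpha(P)=\alpha_\mu(P)$ if the current block is a $\mu$-round entered in its own lane, and $\alpha(P)=1$ otherwise. Give each run $\omega$ of the block the conditional probability

$$
\Pr\nolimits_P(\omega\mid\text{past})\,/\,\alpha(P).
$$

By (R2) these numbers sum to at most one. Assign the remaining mass to an absorbing symbol $\dagger$. For a run $\omega$ of the whole instruction,

$$
\Pr\nolimits_P(\omega)=\tilde P(\omega)\,e^{-\operatorname{cost}_P(\omega)}. \tag{3}
$$

Write $\operatorname{Aff}(q,q')=\sum\sqrt{qq'}$ for the Hellinger affinity. We use Le Cam's inequalities (Tsybakov, 2009, Section 2.4):

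$$
\sum\min(q,q')\ge\tfrac12\operatorname{Aff}(q,q')^2,\qquad\operatorname{TV}(q,q')\le\sqrt{1-\operatorname{Aff}(q,q')^2}. \tag{4}
$$

For laws generated block by block, uniform lower bounds on the conditional affinities multiply. This follows by summing out the last block first.

**Lemma 5.** *For every block and every past, the conditional laws under $\tilde P$ and $\tilde P'$ have affinity at least $e^{-C\|P-P'\|^2}$.*

*Proof.* Let $\epsilon=\|P-P'\|>0$, and put $P_x=P+x(P'-P)/\epsilon$ for $x\in[-\kappa/2,\ \epsilon+\kappa/2]$. Each $P_x$ has the given support, with non-zero entries at least $\kappa/2$.

Let $q_x(\omega)$ be the conditional mass of a run under $\tilde P_x$. It is a constant times a product of $N(\omega)$ entries of $P_x$, divided by $\alpha(P_x)$. With dots denoting derivatives in $x$, this form and (1) give

$$
|\dot q_x|\le C(1+N)q_x,\qquad|\ddot q_x|\le C(1+N)^2q_x,\qquad\sum_\omega(1+N)^2q_x\le C. \tag{5}
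$$

By Cauchy–Schwarz, omitting runs that the policy never produces,

$$
\sum_\omega\big(\sqrt{q_\epsilon}-\sqrt{q_0}\big)^2\le\epsilon\int_0^\epsilon\sum_\omega\frac{\dot q_x^2}{4q_x}\,dx\le C\epsilon^2 .
$$

Next consider the mass $d(x)=1-\sum_\omega q_x(\omega)\ge0$ of $\dagger$. By (5) and Fubini's theorem, $d$ has a bounded Lipschitz derivative. So for $x\in[0,\epsilon]$ and $|y|\le\kappa/2$,

$$
0\le d(x+y)\le d(x)+y\dot d(x)+C_1y^2 .
$$

Take $C_1$ large enough that $y=-\dot d(x)/(2C_1)$ is allowed. This gives $\dot d^{\,2}\le4C_1d$, as in Glaeser (1963). Hence $\sqrt d$ is Lipschitz on $[0,\epsilon]$. Since $2(1-\operatorname{Aff})$ is the sum of the squared differences of square roots, the affinity is at least $1-C\epsilon^2$.

The affinity is also at least $c$. This is clear if both laws give $\dagger$ mass at least $1/2$. Otherwise, by (5), one law gives mass at least $1/4$ to runs with $N\le C$, and on these runs the two laws agree up to a constant factor. The two lower bounds together prove the lemma. ∎

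### A.6 Proofs of Theorem 1(a) and Theorem 2

Let $P_1,\dots,P_L\in\mathcal M(\pi)$ be distinct and have the same support. For each two of them, take the race of Lemma 4. Concatenate these races in order of decreasing distance, $\epsilon_1\ge\dots\ge\epsilon_J$, where $J=\binom L2$. The depth is at most $CL^2T/\epsilon_J$. Suppose that this is at most $n$.

Let $U_i$ be the event that the instruction is completed and $P_i$ loses none of its races. These events are disjoint. The optimal success probability in $P_i$ is at least $e^{-\operatorname{opt}_{P_i}}$. Definition 2, equation (3) and Lemma 4 therefore give

$$
1-\delta\ \le\ \tilde P_i(U_i)+e^{-T}\,\tilde P_i(U_i^c). \tag{6}
$$

*Proof of Theorem 1(a).* Take $L=2$ and $T=1$. If $\epsilon_1>C/n$, the depth condition holds, and (6) gives $\tilde P_i(U_i^c)\le2\delta$. The race has at most $C/\epsilon_1$ blocks, so Lemma 5 gives $\operatorname{Aff}(\tilde P_1,\tilde P_2)\ge e^{-C\epsilon_1}\ge e^{-C}$. By (4),

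$$
4\delta\ \ge\ \tilde P_1(U_1^c)+\tilde P_2(U_1)\ \ge\ \tfrac12e^{-2C}.
$$

This is impossible when $\delta_0<e^{-2C}/8$. ∎

*Proof of Theorem 2.* Put $L=\lfloor1/(1-\delta)\rfloor+1$ and $\eta=1-\delta-1/L>0$. Choose $T\ge1$ with $e^{-T}<\eta/2$.

Suppose $L$ elements of $\mathcal M(\pi)$ have pairwise distances in $[C_\delta/n,\ r_\delta]$. We take $r_\delta<\kappa$, so that their supports agree, and $C_\delta=CL^2T$, so that the depth condition holds. By (6),

$$
\tilde P_i(U_i)>1/L+\eta/2 .
$$

We now compare all the $\tilde P_i$ with one law $\hat P$. In each race, $\hat P$ uses the block laws of the environment of least index that has not yet lost, or those of $P_1$ if all have lost. Let $\hat P_i$ follow the same rule until $P_i$ loses, and use the block laws of $P_i$ afterwards. Then $\hat P_i(U_i)=\hat P(U_i)$.

If two environments are both unbeaten before race $j$, they have not yet met, so their distance is at most $\epsilon_j$. During race $j$, the law $\hat P_i$ therefore always uses an environment within $\epsilon_j$ of $P_i$. By Lemma 5,

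$$
\operatorname{Aff}(\hat P_i,\tilde P_i)\ \ge\ \exp\Big(-C\sum_j\frac T{\epsilon_j}\,\epsilon_j^2\Big)\ \ge\ e^{-CL^2Tr_\delta}.
$$

For $r_\delta$ small enough, (4) gives $\operatorname{TV}(\hat P_i,\tilde P_i)<\eta/2$. Then each of the $L$ disjoint events $U_i$ has $\hat P(U_i)>1/L$. This contradiction proves part 1.

For part 2, cover $\mathcal E_\kappa$ by a bounded number of sets of diameter at most $r_\delta$. Within each, choose a maximal subset of $\mathcal M(\pi)$ with pairwise distances at least $C_\delta/n$. By part 1, each subset has at most $1/(1-\delta)$ elements. Their union is the list. ∎

### A.7 Proof of Theorem 1(b)

Suppose the supports differ. After exchanging $P$ and $P'$ if necessary, $P(u\mid e)>0=P'(u\mid e)$ for some pair $e$ at a state $s$. Let $\bar e\ne e$ be another pair at $s$. Write $Q(g)$ and $Q'(g)$ for the optimal success probabilities from a pair $g$ in $P$ and $P'$.

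We first find an instruction of depth at most four, and a labelling $\{g,g'\}=\{e,\bar e\}$, such that

$$
Q(g)\ge\kappa,\qquad Q'(g)=0<Q'(g'). \tag{7}
$$

If $u=s$, take $[\{e\}\triangleright\{\bar e\}]$ and $g=e$.

If $u\ne s$, let $\psi$ be $\Diamond(\{e\}\cup A_u)$ followed by $[\{e\}\triangleright A_u]$. For $\psi$, every pair has $Q\ge\kappa$, and $Q'(e)=0$. If $Q'(\bar e)>0$, take $g=e$. Otherwise a shortest $P'$-path from $s$ to $u$ does not start with $\bar e$, and so avoids $\bar e$ entirely. Prefix $\Diamond(\{\bar e\}\cup A_u)$ to $\psi$ and take $g=\bar e$. Now $Q'(e)>0$, because after playing $e$ the agent can return to $s$ and follow that path. This gives (7).

Let $v$ be an exit of $g'$ in $P'$. Since $g'$ is forking in $P$, it has an exit other than $v$ there. Prefix the two stages

$$
[\{g'\}\triangleright\{g\}\cup A_v],\qquad[(S\setminus\{s\})\times A\triangleright\{g,g'\}].
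$$

This leaves the values at $g$ unchanged, keeps $Q'(g')$ positive, and gives every other pair at $s$ value zero. It replaces $Q(g')$ by at most $(1-\kappa)\max\{Q(g),Q(g')\}$. After at most $C$ repetitions, $Q(g')\le(1-\kappa)Q(g)$.

Suppose $n\ge C$, and start the agent at $s$. Competence in $P'$ requires it to play $g'$ with probability at least $1-\delta$. Competence in $P$ then requires $\delta\ge\kappa(1-\delta)$, so $\delta\ge\kappa/2$.

Thus for $\delta_0<\kappa/2$ and $n\ge C$ the supports agree, and part (a) applies. For $n<C$ the bound is trivial. ∎

## B Proof of Theorem 3

Write $Q_\psi(g)$ for the optimal success probability of $\psi$ from the pair $g$. For the empty instruction it is $1$.

After each step, what remains of an unfinished instruction is again an instruction, with a pending Next replaced by Now. Satisfying $\psi$ is therefore a reachability problem in a finite decision process. It has a deterministic policy that depends only on the state and the remaining instruction, and is optimal from each of them (Baier and Katoen, 2008, Section 10.6). Call such a policy *positional*.

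### B.1 Two states and two actions

We show by induction that the order of the five numbers $0,Q_\psi(g_1),\dots,Q_\psi(g_4)$, including ties, is the same in all the stated environments.

Prefix a sub-goal $\mathcal OG$ to $\psi$. Let $v_s$ be the maximum of $Q_\psi$ on $G\cap A_s$, or $0$ if this set is empty.

- **Now.** The values outside $G$ become zero.
- **Next.** The new value at $g$ is $v_0+P(1\mid g)(v_1-v_0)$. The order depends only on the sign of $v_1-v_0$. All values are positive unless $v_0=v_1=0$.
- **Eventually.** The values on $G$ are unchanged. Name the states $s,t$ so that $v_s\ge v_t$, and assume $v_s>0$, since otherwise all values vanish. If $t$ has a pair outside $G$, the agent can wait there until it reaches $s$, so every pair outside $G$ has value $v_s$. If not, at most one pair $g$ lies outside $G$, and its value is $P(s\mid g)v_s+P(t\mid g)v_t$. The other three values are $v_s$, $v_t$ and a number at most $v_t$, so the rank of the new value is determined.

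Let the agent play a pair of largest value for the remaining instruction. In a tie, it prefers one that meets the first remaining sub-goal. This defines the same agent in all these environments.

Under this agent the value is a bounded martingale. The agent cannot wait forever at an Eventually sub-goal of positive value, since it almost surely visits the state $s$ above and meets the sub-goal there. So almost surely it either completes the instruction or reaches value zero, and it is optimal. ∎

### B.2 Different supports

Take a centre $o$, leaves $1,\dots,m$ and actions $1,\dots,m$. Every action at a leaf returns to $o$. In $P_p$, action $i$ at $o$ stays in place with probability $p$, and otherwise moves to leaf $i$. We compare $P_p$ with the deterministic environment $P_0$.

Call a pair *live* for $\psi$ if $\psi$ can be completed from it in $P_0$. Live pairs have positive value in $P_p$. We claim that if any pair is live, then the live pairs are exactly the maximisers of $Q_\psi$ in $P_p$.

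The claim holds for the empty instruction. Now prefix $\mathcal OG$ to $\psi$. If $G$ contains no live pair, then no pair is live afterwards. Otherwise let $M=\max Q_\psi$, and define $v_s$ as in B.1. Then $v_s=M$ exactly when $G\cap A_s$ contains a live pair.

- **Now.** Both the live pairs and the maximisers are intersected with $G$.
- **Next.** A pair at a leaf has value $v_o$, and is live exactly when $v_o=M$. The pair $(o,i)$ has value $pv_o+(1-p)v_i$, and is live exactly when $v_i=M$. All live pairs therefore have value $pv_o+(1-p)M$, and all other pairs have less.
- **Eventually.** A pair has value $M$ exactly when the agent can ensure, almost surely in $P_p$, that its first pair in $G$ is live for $\psi$. This holds exactly when it can do so in $P_0$. In one direction, repeat each action of the $P_0$-path until it moves. In the other, the case of a pair in $G$ is immediate. For a pair outside $G$, choose a successful run whose first transition moves, and delete the steps that stay at $o$.

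This proves the claim.

Take an agent that is positional and optimal in $P_p$. In $P_0$ it plays a live pair whenever one is available, so success remains possible throughout. If it waited forever at an Eventually sub-goal in $P_0$, it would also do so in $P_p$, where staying at $o$ only makes it repeat its action. That would contradict its optimality in $P_p$. So it is optimal in $P_0$ as well. ∎

### B.3 Large failure rates

**Lemma 6.** *Suppose all entries of $P$ are at least $\kappa$. For every instruction $\psi$, the zero set of $Q_\psi$ does not depend on $P$, and every non-zero value of $Q_\psi$ is at least $\kappa\max Q_\psi$.*

*Proof.* A value is positive exactly when a run exists, and this depends only on the support.

For the bound, use induction. Prefix $\mathcal OG$ to $\psi$, and let $M$ be the maximum of $Q_\psi$ on $G$, or $0$ if $G$ is empty. No new value exceeds $M$. Each new value is zero, or is an old value retained on $G$, or belongs to a pair from which a transition is made first. In the last case, the agent reaches the state of a maximising pair with probability at least $\kappa$, so the value is at least $\kappa M$. ∎

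*Proof of Theorem 3(c).* The agent will use the environment's noise as a coin. We use induction on $L$, the case $L=1$ being trivial.

Fix an instruction $\psi$ of depth $n$ and an initial state from which success is possible. Let $V_l$ be the optimal value in $P_l$. Let $Q^l_i$ be the value function in $P_l$ of the suffix of $\psi$ that starts at sub-goal $i$, with $Q^l_{n+1}=1$. For a history $\omega$, let $\Pr_l(\omega)$ be the product of its transition probabilities in $P_l$.

Call a next state *viable* if success remains possible from it. The set of viable states depends only on the index of the pending sub-goal.

For each $l$, follow a deterministic optimal policy for $P_l$ along the viable next state for as long as that state is unique. Stop when $\psi$ is completed or at least two next states are viable. Since $V_l>0$, this produces a finite history $\omega_l$. Let $g_l$ be its last pair and $i_l$ its pending index, with $i_l=n+1$ on completion.

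Choose $j$ for which $i=i_j$ is smallest. We show that $\omega_j$ is nearly optimal in every $P_l$. Let $\omega'$ be $\omega_l$ truncated at time $t_{i-1}$, and let $g'$ be its last pair. Then

$$
V_j=\Pr\nolimits_j(\omega_j)\,Q^j_i(g_j),\qquad V_l=\Pr\nolimits_l(\omega')\,Q^l_i(g').
$$

Also $V_j\ge\Pr_j(\omega')Q^j_i(g')$. By Lemma 6, $\Pr_j(\omega_j)\ge\kappa\Pr_j(\omega')$.

While an Eventually sub-goal is pending, the current state is viable, since the agent could repeat its action. So every such transition in $\omega_j$ or $\omega'$ stays in place. The remaining transitions correspond to the Next sub-goals of index below $i$, and each goes to the unique viable state for that sub-goal. The two histories therefore make the same sequence of state changes, and reweighting multiplies their probabilities by the same factor. Hence $\Pr_l(\omega_j)\ge\kappa\Pr_l(\omega')$, and Lemma 6 gives

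$$
\Pr\nolimits_l(\omega_j)\,Q^l_i(g_j)\ \ge\ \kappa^2V_l. \tag{8}
$$

Let the agent follow $\omega_j$. If this completes $\psi$, we are done by (8).

Otherwise there are two viable states $v_1,v_2$. By Lemma 6, each contributes at least a fraction $\kappa^2$ of $Q^l_i(g_j)$, for every $l$. Split the environments into two groups of size at most $\lceil L/2\rceil$. On reaching $v_b$, the agent pursues the remaining instruction using the agent that induction provides for group $b$. Each halving costs at most a factor $\kappa^4$, which gives the stated bound.

Finally, at each state $s$, the $|S|-1$ numbers $\lambda(s,v)$ with $v\ne s$ must satisfy $|A|$ linear equations for the rows to sum to one. If $|S|\ge|A|+2$, the solutions include a line through $\lambda\equiv1$. Points of this line near $\lambda\equiv1$ keep all entries at least $\kappa$. ∎

## C Optimality of the rate

Let $P,P'\in\mathcal E_\kappa$ have the same support and distance $\epsilon$. Under a deterministic policy that depends only on the state and the remaining instruction, the success probability at depth $n$ is a sum of products of $O(n)$ transition probabilities and hitting probabilities.

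A hitting probability in a Markov chain on $S$ is a ratio of two polynomials in the transition probabilities, with non-negative coefficients and degree at most $|S|$ (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.3). Here states that cannot reach the target are treated as absorbing.

Replacing $P$ by $P'$ therefore changes the success probability by a factor of at most $(1+\epsilon/\kappa)^{Cn}$. So a positional optimal agent for $P$ is a $(\delta,n)$-follower in $P'$ whenever $\epsilon\le c\delta/n$. For fixed $\delta>0$, the order $1/n$ in Theorems 1 and 2 cannot be improved.
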